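# Breaking the $T^{2/3}$ Barrier in Occupation-Oblivious Cloud Pricing at Bounded Load

Claude

*Autonomous unpublished manuscript*

***Abstract*—An occupation-oblivious cloud provider sells the completion of a job for a lump sum and learns its prices online. For arbitrary budget distributions, known regret bounds against the best static price grow as $T^{2/3}$ in the horizon $T$, a rate that is unavoidable with unlimited supply. We show that limited, reusable capacity lowers this rate. We consider $C$ instances, unit demands, Poisson arrivals at bounded offered load, bounded budgets, and i.i.d. runtimes that are independent of budgets and have a bounded second moment. For every $C\ge2$, the minimax regret is $T^{2C/(3C+1)}$ up to a factor $O(C^{2/3}\sqrt{\log T})$. For $C=1$ it remains $T^{2/3}$ up to logarithmic factors. The reason is that two distant, almost equally profitable prices can be combined into a menu that beats every static price, so the provider need not decide between them. For $C\ge2$, our algorithm also has regret $O(\sqrt{T\log T})$ on every fixed budget distribution. The constants in the upper bounds are exponential in the offered load.**

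## I. INTRODUCTION

A user who submits a long computation often cannot predict its runtime, and may prefer to know the bill in advance. Zhang, Wu, Huang and Li [1] proposed *occupation-oblivious* pricing for such users. The provider quotes a lump sum, runs the job to completion if the quote is accepted, and learns from its sales. They measure regret against the best static price, and state a bound of order $(TC\log n)^{2/3}+\sqrt{n\log n}$ for capacity $C$, horizon $T$ and $n$ users.

The exponent $2/3$ is familiar. Kleinberg and Leighton [2] showed that it is optimal for a seller with unlimited supply, and Babaioff *et al.* [3] obtained it for limited supply. The hard distributions have many almost equally profitable prices, each of which must be tried.

The experiments in [1] contain an observation that these bounds do not use: the measured regret is usually negative. A provider with reusable capacity can earn more than any static price does. This suggests a question.

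*Can the advantage over static prices pay for the search for the best static price?*

We answer it for unit-demand jobs at bounded offered load, in the model of Sec. III. The advantage is large precisely when the search is hard. Suppose that two distant prices are tied. Charging the higher one for the last free instance, and the lower one otherwise, earns strictly more than either. To prevent this, an adversary must make demand so light that the cloud is rarely full, and light demand leaves little profit to lose. Balancing the two effects gives the following minimax exponents.

| $C$ | 1 | 2 | 3 | 4 | $C\ge2$ | unlimited [2] |
|---|---|---|---|---|---|---|
| exponent | $2/3$ | $4/7$ | $3/5$ | $8/13$ | $2C/(3C+1)$ | $2/3$ |

Our contributions are as follows. All hold under the assumptions of Sec. III.

▷ We derive an exact formula for the gain from combining two tied prices (Lemma 2). The gain is positive when $C\ge2$ and zero when $C=1$.

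▷ We give an algorithm, *LIP* (last-instance premium), whose regret for $C\ge2$ is $\tilde O(1+\min\{W^{2/3},\sqrt{W/B^*}\})$. Here $W$ is the stationary profit of the best static price over the horizon, and $B^*$ is its blocking probability. This is $O((CT)^{2C/(3C+1)}\sqrt{\log T})$ in the worst case (Theorem 1). Unless the static profit curve has a single sharp peak, the regret is eventually negative and linear in $T$ (Theorem 2).

▷ We prove that every algorithm has worst-case regret $\Omega(T^{2C/(3C+1)})$ for $C\ge2$, even with known exponential runtimes (Theorem 3). For fixed $C$, an algorithm that changes its price only $o(T^{2/3})$ times while jobs are running has regret $\Omega(T^{2/3})$ (Theorem 4). This also settles the case $C=1$.

The bound in [1] is stated for multi-unit demands and requires capacity of order at least $\sqrt T/\log n$. We claim no improvement in that regime.

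## II. RELATED WORK

**Learning posted prices.** Without assumptions on the shape of demand, the optimal regret is $\tilde\Theta(T^{2/3})$ for unlimited supply [2]. For $k$ non-reusable items, $O((k\log n)^{2/3})$ is achievable against the best fixed price [3]. The square-root bounds in those papers require regularity of demand. Badanidiyuru *et al.* [4] observe that, with limited supply, a mixture of two prices can beat every fixed price.

For reusable resources with a waiting queue and $P$ given prices, Jia *et al.* [5] obtain regret $\tilde O(\sqrt{PT})$ with batched algorithms. Chen *et al.* [6] obtain this rate against the best queue-dependent threshold policy. They use regenerative cycles as learning rounds, as we do. With a discretization loss of order $T/P$, bounds of this form lead back to $T^{2/3}$.

**Static and dynamic prices under known demand.** Besbes *et al.* [7] and Elmachtoub and Shi [8] bound the loss of static pricing for reusable resources. Kim and Randhawa [9] and Balseiro *et al.* [10] show that two prices, selected by a threshold on congestion, capture most of the benefit of dynamic pricing in large systems. Our menus belong to the class studied in [10]. What is new is their use to bound the number of prices that a learner must explore.

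**Improper learning.** Combining two distant near-optimal hypotheses to beat the best one is the idea behind Audibert's star algorithm [11] and the fast rates of Bousquet and Zhivotovskiy [12] for classification with abstention. We apply this idea with congestion as the source of the gain. We also use successive elimination [13] and adaptive grid refinement [14]. Our hard distributions adapt those of [2].

## III. PROBLEM MODEL

The cloud has $C$ identical instances and starts empty. Several instance types with separate capacities, as in [1], can be priced separately. Users arrive during $[0,T]$ as a Poisson process of rate $\Lambda$, and each requests one instance. Budgets $v\in[0,1]$ are i.i.d. from an arbitrary unknown distribution. Runtimes $\tau>0$ are i.i.d. from an unknown distribution, independently of budgets and arrivals.

We take the mean runtime as the unit of time, so that $\Lambda$ is the offered load. We assume $E[\tau^2]\le s$, $\Lambda\ge1$ and $T\ge2$, and write $n=\Lambda T$. **Constants in $O(\cdot)$ depend only on $\Lambda$ and $s$, unless stated otherwise.**

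The provider posts a price $p_t\ge0$ based on the past, which includes arrivals, decisions and completions. A user buys if an instance is free and $v\ge p_t$. The user then pays $p_t$, and the job runs to completion. Other users leave. Let $Rev(\mathcal A)$ be the profit of algorithm $\mathcal A$ on $[0,T]$, and $Rev(p)$ that of the static price $p$. As in [1],
$$Regret=\sup_p E[Rev(p)]-E[Rev(\mathcal A)].$$

Price $p$ attracts the load $a(p)=\Lambda\Pr[v\ge p]$. For $m\ge0$, define
$$Z_m(a)=\sum_{j=0}^m\frac{a^j}{j!},\qquad B_m(a)=\frac{a^m/m!}{Z_m(a)},\qquad \theta_m(a)=a(1-B_m(a)),$$
and write $B=B_C$ and $\theta=\theta_C$.

We use one result from queueing theory ([15, Theorem 3]; see also [10, Proposition 1]). *Suppose that jobs are admitted at Poisson rate $a_j$ whenever $j<C$ instances are busy, and that runtimes are i.i.d. with mean one. Then the long-run fraction of time with $j$ busy instances is proportional to $a_0\cdots a_{j-1}/j!$, for $0\le j\le C$.*

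The static price $p$ therefore earns at the long-run rate $R(p)=p\,\theta(a(p))$. This function is upper semicontinuous, so it has a maximizer $p^*\in[0,1]$. We assume $R(p^*)>0$, since otherwise there is no profit to lose.

TABLE I: Notation

| Symbol | Meaning |
|---|---|
| $R^*=R(p^*)$ | best static profit rate |
| $W=R^*T$ | best static profit at that rate |
| $a^*=a(p^*)$, $B^*=B(a^*)$ | load and blocking probability at $p^*$ |
| $f=\sqrt R$, $f^*=\sqrt{R^*}$ | square roots of profit rates |
| $L$ | least odd integer that is at least $12\ln n$ |
| $N_t$ | number of busy instances at time $t$ |

## IV. PRICING MECHANISM FOR PROFIT MAXIMIZATION

### A. Design Rationale

We first collect standard properties of the Erlang functions.

**Lemma 1.** *Let $m\ge1$ and $a>0$.*

*(a) $B_m(a)$ increases in $a$, and $B_m(a)/a^m$ decreases in $a$. Moreover $B_m\le B_{m-1}$ and $B_m=aB_{m-1}/(m+aB_{m-1})$.*

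*(b) $\theta_m(a)/a$ decreases in $a$. Moreover $e^{-2a}\le\theta_m'(a)\le\theta_m(a)/a\le1$ and $mB_m\le\theta_m$.*

*Proof.* Part (a) follows from $1/B_m=\sum_{i=0}^m\frac{m!}{(m-i)!}a^{-i}$ and $B_m/a^m=1/(m!Z_m)$. Since $\theta_m/a=1-B_m$ decreases, $\theta_m'\le\theta_m/a\le1$. Finally, $\theta_m$ is the mean of the distribution $\pi_j=a^j/(j!Z_m)$ on $\{0,\dots,m\}$, so $\theta_m\ge m\pi_m$. Its variance is $a\theta_m'$, and is at least $\pi_0\pi_1\ge ae^{-2a}$. □

For $p\le q$, the *menu* $(p,q)$ charges $q$ when exactly one instance is free, and $p$ otherwise. The charge is still a lump sum that does not depend on the runtime. A static price $p$ is the menu $(p,p)$. Let $R(p,q)$ be the long-run profit rate of the menu. For $x\ge y\ge0$, define
$$g(x,y)=\frac{B_{C-1}(x)}{C+yB_{C-1}(x)}\big(\theta_{C-1}(x)-\theta_{C-1}(y)\big).$$

**Lemma 2.** *For $p\le q$,*
$$R(p,q)\ge\big(1+g(a(p),a(q))\big)\min\{R(p),R(q)\},\tag{1}$$
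*with equality if $R(p)=R(q)$. The function $g$ is nondecreasing in $x$ and nonincreasing in $y$. It vanishes for $C=1$. For $C\ge2$ and $x>0$,*
$$g(x,y)\ge e^{-2x}B(x)(1-y/x).\tag{2}$$

*Proof.* Put $x=a(p)$, $y=a(q)$ and $b=B_{C-1}$. Under the menu, the events $N\le C-2$, $N=C-1$ and $N=C$ have long-run weights proportional to $1-b(x)$, $b(x)$ and $b(x)y/C$. Hence
$$R(p,q)=\frac{(1-b(x))\,px+b(x)\,qy}{1+b(x)y/C}.$$
Applied to static prices, this formula gives $px=R(p)(1+xb(x)/C)$ and $qy=R(q)(1+yb(y)/C)$. Substituting shows that $R(p,q)$ is a nonnegative combination of $R(p)$ and $R(q)$. The coefficients sum to
$$\frac{C+b(x)\,x(1-b(x))+b(x)\,yb(y)}{C+b(x)y}=1+g(x,y),$$
which proves (1).

Monotonicity follows from Lemma 1, and $g=0$ for $C=1$ because $\theta_0=0$. For (2), the first factor of $g$ is at least $b(x)/(C+xb(x))=B(x)/x$. The second is at least $e^{-2x}(x-y)$. □

For example, let $C=2$, $a(2/3)=2$ and $a(1)=1$. Both prices earn $4/5$, while their menu earns $5/6$.

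Lemma 2 suggests the following plan. Search a grid of relative spacing $\delta$, keeping the prices that are optimal up to relative error $O(\delta)$. If the survivors span much more than $\delta/B^*$, then the menu of the two extreme survivors beats every static price, and learning can stop. Otherwise only $O(1/B^*)$ prices survive, however fine the grid is.

### B. Pricing Mechanism

The basic step is $\mathrm{Test}(p,\eta)$, which starts with an empty cloud and consists of $L$ blocks. Each block posts the static price $p$ until the cloud has been empty for a total time of
$$t=8sp/\eta^2 .$$
Let $Y$ be the total runtime of the jobs that were sold to an empty cloud during the block. A block ends with an empty cloud, so $Y$ is known by then.

The test returns the median $\hat a(p)$ of the $L$ values $Y/t$, together with $\hat f(p)=\sqrt{p\,\theta(\hat a(p))}$. We call the test *accurate* if $|\sqrt{\hat a(p)}-\sqrt{a(p)}|\le\eta/\sqrt p$.

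**Lemma 3.** *Conditionally on the past, a test is accurate with probability at least $1-n^{-3}$, and its expected duration is at most $e^\Lambda Lt$. An accurate test satisfies $|\hat f(p)-f(p)|\le\eta$.*

*Proof.* Write $a=a(p)$. The variables $Y$ are independent and compound Poisson, with mean $at$ and variance at most $ast$. By Chebyshev's inequality, each satisfies $|Y/t-a|\le\eta\sqrt{a/p}$ with probability at least $7/8$. That inequality implies $|\sqrt{Y/t}-\sqrt a|\le\eta/\sqrt p$. By Hoeffding's inequality, the median fails with probability at most $e^{-L/4}\le n^{-3}$.

If $D$ is the mean length of a busy period, a block lasts $t(1+aD)$ in expectation. The long-run fraction of empty time is $1/(1+aD)=1/Z_C(a)\ge e^{-\Lambda}$, which gives the bound on the duration.

Finally, $u\mapsto\sqrt{\theta(u^2)}$ is 1-Lipschitz by Lemma 1(b). □

---

**Algorithm 1: Last-Instance Premium – LIP**

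**Input:** $C$, $n$, $s$.

**Initialize:** $S_0=\{e^{-j}:0\le j\le\lceil\ln n\rceil\}$.

1. *Calibration.* For $\eta=1,\frac12,\frac14,\dots$, run $\mathrm{Test}(p,\eta)$ for all $p\in S_0$, stopping once $M=\max_p\hat f(p)\ge2\eta$. Set $F=3M$, $\delta_\ell=2^{-\ell}$ and $\eta_\ell=F\delta_\ell$.
2. For phases $\ell=0,1,2,\dots$:
   - (a) *Eliminate.* Start from $S_\ell$. In rounds $i=0,\dots,\ell$, run $\mathrm{Test}(p,\eta_i)$ for every remaining price. After each round, discard the prices whose $\hat f$ is more than $3\eta_i$ below the largest $\hat f$ of that round. Let $A_\ell$ be the set of survivors.
   - (b) *Commit if possible.* Put $p=\min A_\ell$ and $q=\max A_\ell$. From the last round, compute
   $$x=\big(\sqrt{\hat a(p)}-\eta_\ell/\sqrt p\big)_+^2,\qquad y=\big(\sqrt{\hat a(q)}+\eta_\ell/\sqrt q\big)^2 .$$
   If $x>y$ and $(1+g(x,y))(1-75\delta_\ell)\ge1$, post the menu $(p,q)$ for the rest of the horizon.
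   - (c) *Refine.* Otherwise set $S_{\ell+1}=\{u,\ ue^{\delta_{\ell+1}}:u\in A_\ell\}\cap(0,1]$.

---

**Discussion.** LIP does not need to know the mean runtime. On an arbitrary clock, $s$ is an upper bound on $E[\tau^2]/E[\tau]$, and the estimates $Y/t$ are dimensionless. Elimination restarts in each phase because raising a price slightly can lose most of its demand, and such a price should be discarded cheaply.

## V. THEORETICAL ANALYSIS

The analysis has three parts. We replace finite-horizon profit by long-run rates, bound the set of surviving prices, and add up the cost of the tests.

**(1) From profit to long-run rates**

**Lemma 4.** *Suppose that an algorithm posts a menu $m_t$ at each time $t$, and changes it only while the cloud is empty. Then*
$$\Big|E[Rev]-E\int_0^TR(m_t)\,dt\Big|\le\tfrac12\Lambda^2e^\Lambda s .$$

*Proof.* For a menu $m$, let $\lambda_m$ be the sales rate when the cloud is empty. Let $V_m$ and $D_m$ be the mean profit and mean length of a busy period. The renewal-reward theorem gives $\lambda_m(V_m-R(m)D_m)=R(m)$. This also holds when $\lambda_m=0$, since then $R(m)=0$.

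Let any busy period in progress at $T$ run to its end $T'$ under its menu, with arrivals continuing. Put $T'=T$ if there is none. Busy periods start with intensity $\lambda_{m_t}\mathbb 1\{N_t=0\}$. Consider the sum, over those that start by $T$, of profit minus $R(m)$ times length. By the identity above, its expectation is $E\int_0^T\mathbb 1\{N_t=0\}R(m_t)\,dt$.

Thus the expected profit up to $T'$ equals $E\int_0^{T'}R(m_t)\,dt$. The part of each side after $T$ lies between $0$ and $\Lambda E[T'-T]$.

To bound $E[T'-T]$, give every arrival a server in an infinite-server queue. When that queue is empty, so is the cloud. It is empty at time $t$ with probability $P(t)=e^{-\Lambda E[\min(\tau,t)]}$, and
$$0\le P(t)-e^{-\Lambda}\le\Lambda E[(\tau-t)_+].$$
Let $H\ge T'-T$ be the time from $T$ until it is first empty. By regeneration, $e^{-\Lambda}\le P(T+u)=E[P(u-H)\mathbb 1\{H\le u\}]$. Therefore
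$$e^{-\Lambda}\Pr[H>u]\le E\big[(P(u-H)-e^{-\Lambda})\mathbb 1\{H\le u\}\big].$$
Integrating over $u\ge0$ gives $E[H]\le e^\Lambda\Lambda s/2$. □

The lemma applies to LIP and to every static price, so
$$Regret\le O(1)+E\int_0^T\big(R^*-R(m_t)\big)\,dt .\tag{3}$$

**(2) The surviving prices**

In this part, assume that $p^*\ge1/n$ and that all tests completed so far are accurate. The set $S_\ell$ lies in the grid $\{e^{-j\delta_\ell}:j\ge0\}$. Let $[u]_\ell$ be the largest point of this grid that is at most $u$. Since $a(\cdot)$ is nonincreasing,
$$f([u]_\ell)\ge e^{-\delta_\ell/2}f(u).\tag{4}$$

**Lemma 5.** *(a) Every calibration round has $f^*\le10\sqrt\Lambda\,\eta$, and calibration ends with $f^*\le F\le6f^*$.*

*(b) If $u\in[1/n,1]$ and $f(u)\ge(1-\delta_\ell/2)f^*$, then $[u]_\ell\in A_\ell$. In particular, $[p^*]_\ell\in A_\ell$.*

*(c) A price $p$ that survives round $i$ of any phase satisfies $f(p)\ge(1-36\delta_i)f^*$ and $R(p)\ge(1-72\delta_i)R^*$.*

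*Proof.* (a) The first round has $\eta=1$ and $f^*\le\sqrt\Lambda$. In every round, (4) gives $M-\eta\le f^*\le\sqrt e(M+\eta)$. If $M<2\eta$, then $f^*\le5\eta$, as the next round requires. If $M\ge2\eta$, then $M/2\le f^*\le3M$.

(b) For $k\le\ell$, (4) gives $f([u]_k)\ge(1-\delta_k)f^*\ge f^*-\eta_k$. Suppose $[u]_k\in S_k$, which is true for $k=0$. In each round $i\le k$ of phase $k$, its estimate is at least $f^*-2\eta_i$, and no estimate exceeds $f^*+\eta_i$. It therefore survives. Then $[u]_{k+1}\in S_{k+1}$, because $[u]_{k+1}$ is either $[u]_k$ or $[u]_ke^{\delta_{k+1}}$.

(c) By the proof of (b) with $u=p^*$, the largest estimate of round $i$ is at least $f^*-2\eta_i$. A survivor thus has $f(p)\ge f^*-6\eta_i\ge(1-36\delta_i)f^*$. The bound on $R(p)$ follows. □

The next lemma is the dichotomy behind the algorithm. Put $\kappa=e^{-2\Lambda-1}B^*$.

**Lemma 6.** *Let $C\ge2$, $p=\min A_\ell$ and $q=\max A_\ell$.*

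*(a) If LIP commits in phase $\ell$, then $R(p,q)\ge(1+\delta_\ell)R^*$.*

*(b) If it does not, and $\delta_\ell\le\kappa/300$, then $\ln(q/p)\le400\,\delta_\ell/\kappa$.*

*Proof.* Write $\delta=\delta_\ell$, and let $x,y$ be as in Step 2(b). Accuracy gives $x\le a(p)$ and $y\ge a(q)$. If LIP commits, Lemmas 2 and 5(c) give
$$R(p,q)\ge(1+g(x,y))(1-72\delta)R^*\ge\frac{1-72\delta}{1-75\delta}R^*\ge(1+\delta)R^* .$$

For (b), note that $\delta\le1/300$. Every $u\in A_\ell$ has $\sqrt{u\,a(u)}\ge f(u)\ge f^*/2\ge F/12$. Hence $2\eta_\ell/\sqrt u\le24\delta\sqrt{a(u)}$, and so
$$x\ge e^{-60\delta}a(p),\qquad y\le e^{60\delta}a(q).$$
Since $\theta(a)/a$ decreases,
$$\frac{a(p)}{a(q)}\ge\frac{\theta(a(p))}{\theta(a(q))}=\frac qp\cdot\frac{R(p)}{R(q)}\ge\frac qp\,e^{-100\delta}.$$
Together these give
$$\ln(q/p)\le\ln(x/y)+220\delta .\tag{5}$$
If $x\le y$, we are done. Suppose that $x>y$.

Lemma 5(b) gives $p\le p^*$, so $x\ge e^{-60\delta}a^*$. By Lemma 1(b), $CB^*\le\Lambda$, and hence $60C\delta\le\Lambda e^{-2\Lambda}\le1$. Lemma 1(a) now gives $B(x)\ge e^{-60C\delta}B^*\ge B^*/e$. By (2), $g(x,y)\ge\kappa(1-y/x)$.

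Since LIP did not commit, $g(x,y)<75\delta/(1-75\delta)\le100\delta$. Thus $1-y/x\le100\delta/\kappa\le1/3$, which implies $\ln(x/y)\le150\delta/\kappa$. Substituting in (5) finishes the proof. □

Let $w_\ell=\sum_{u\in A_\ell}u$. Summing over the whole grid gives
$$w_\ell\le2^{\ell+1}.\tag{6}$$
If $C\ge2$ and LIP does not commit in phase $\ell$, then also
$$w_\ell\le600/\kappa .\tag{7}$$
Indeed, (7) follows from (6) when $\delta_\ell>\kappa/300$. Otherwise Lemma 6(b) gives $|A_\ell|\le1+400/\kappa$.

**(3) Upper bound on the regret**

**Theorem 1 (Regret).** *In the model of Sec. III, LIP has regret $O(1+W^{2/3}L^{1/3})$ for every $C\ge1$. For $C\ge2$, its regret is also $O(1+\sqrt{WL/B^*})$. Consequently, for $C\ge2$ and uniformly over budget distributions,*
$$Regret=O\big((CT)^{2C/(3C+1)}\sqrt{\log T}\big).$$

*Proof.* If $W\le L$, then (3) gives $Regret\le W+O(1)$, which implies the first two bounds. So assume $W>L$. Then $p^*\ge W/n\ge1/n$.

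Call a test *regular* if it starts before $T$ and all earlier tests were accurate. This is determined when the test starts. For the analysis, let a test in progress at $T$ run to its end.

A regular test has $p\ge1/(en)$ and $\eta\le6\sqrt\Lambda$, so it lasts at least $1/(13\Lambda n)$. There are therefore at most $14n^2$ regular tests. By Lemma 3, the probability that one of them is inaccurate is at most $14/n$. This event contributes at most $14W/n\le14$ to (3).

Outside this event, the time after a commitment contributes at most zero, by Lemma 6(a). For $C=1$, LIP never commits. Using the conditional bound on durations in Lemma 3, we obtain
$$Regret\le O(1)+e^\Lambda\,E\sum_{\text{regular tests}}\big(R^*-R(p)\big)\frac{8sLp}{\eta^2}.\tag{8}$$
We call a summand the *cost* of the test, and bound the total cost on every sample path.

A calibration round costs $O(LR^*/\eta^2)$, because $\sum_{p\in S_0}p\le2$. By Lemma 5(a), these costs form a geometric series with sum $O(L)$.

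A price tested in round $i$ of a phase has $R^*-R(p)\le144\delta_iR^*$. This is trivial for $i=0$, and otherwise follows from Lemma 5(c) for round $i-1$. Since $\eta_i^2\ge R^*\delta_i^2$, the test costs $O(Lp2^i)$. Phase $0$ therefore costs $O(L)$. The prices in $S_{\ell+1}$ sum to at most $3w_\ell$, so phase $\ell+1$ costs $O(L2^\ell w_\ell)$.

If phase $\ell+1$ contains a regular test, then the last round of phase $\ell$ ended before $T$. That round lasted at least $8sLw_\ell4^\ell/F^2\ge Lw_\ell4^\ell/(5R^*)$. Hence
$$L2^\ell w_\ell\le5W2^{-\ell}.$$
Combining this with (6), the total cost of the phases after phase $0$ is of order at most
$$\sum_\ell\min\{L4^\ell,\,W2^{-\ell}\}=O(W^{2/3}L^{1/3}).$$
For $C\ge2$, using (7) instead gives
$$\sum_\ell\min\{L2^\ell/B^*,\,W2^{-\ell}\}=O\big(\sqrt{WL/B^*}\big).$$
Both bounds absorb the term $O(L)$, since $W>L$.

For the last claim, use $W\le a^*T$ and $B^*\ge e^{-\Lambda}(a^*)^C/C!$. Up to constants, the two bounds are at most
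$$(a^*T)^{2/3}L^{1/3}\qquad\text{and}\qquad\sqrt{C!\,(a^*)^{1-C}\,TL}.$$
Their minimum is at most their geometric mean with weights $\frac{3C-3}{3C+1}$ and $\frac4{3C+1}$. The powers of $a^*$ cancel, leaving
$$(C!)^{\frac2{3C+1}}\,T^{\frac{2C}{3C+1}}\,L^{\frac{C+1}{3C+1}}\le(CT)^{\frac{2C}{3C+1}}\sqrt L .\qquad\square$$

For fixed $C\ge2$ and a fixed budget distribution, $B^*$ is a positive constant, so the regret is $O(\sqrt{T\log T})$. Often much more is true.

**Theorem 2 (Negative Regret).** *Fix $C\ge2$, $\Lambda$, $s$ and the two distributions. Suppose that $R^*>0$ and*
$$\inf_{u\in[0,1]\setminus\{p^*\}}\frac{R^*-R(u)}{|u-p^*|}=0 .$$
*Then there is $\gamma>0$ such that LIP has regret at most $-\gamma T$ for all sufficiently large $T$.*

The hypothesis holds if $R$ has two maximizers, or if $p^*\in(0,1)$ and demand is differentiable at $p^*$.

*Proof.* Put $M_0=4000/\kappa$. Choose $u\ne p^*$ with $1-R(u)/R^*\le|u-p^*|/M_0$, and note that $u>0$. Choose $\ell$ with
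$$2|u-p^*|/M_0\le\delta_\ell\le4|u-p^*|/M_0 .$$
Then $\delta_\ell\le\kappa/1000$ and $f(u)\ge(1-\delta_\ell/2)f^*$. Let $T$ be so large that $u,p^*\ge1/n$.

Suppose that phase $\ell$ is completed and all tests have been accurate. By Lemma 5(b), $A_\ell$ contains $[u]_\ell$ and $[p^*]_\ell$. Their logarithms differ by at least
$$|u-p^*|-\delta_\ell\ge(M_0/4-1)\delta_\ell>400\delta_\ell/\kappa .$$
By Lemma 6, LIP thus commits in phase $\ell$ or earlier, to a menu with rate at least $R^*+\gamma_0$, where $\gamma_0=\delta_\ell R^*$.

The regular tests have total empty time $O(L)$, with a constant that depends on $\ell$ and $R^*$ but not on $T$. Repeating the derivation of (8) with $R^*+\gamma_0\le2R^*$ in place of $R^*$ gives $Regret+\gamma_0T=O(L)$. Take $\gamma=\gamma_0/2$. □

## VI. LOWER BOUNDS

In this section runtimes are exponential with mean one, so that $E[\tau^2]=2$. Algorithms may be randomized, may use the entire history, and know everything except the budget distribution.

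### A. Hard Distributions

Fix $0<x\le1/8$ and an integer $K$ with $8\le K\le(xT)^{1/3}$. For $0\le k\le K$, put
$$\epsilon=\frac1{10}\sqrt{\frac K{xT}},\qquad x_k=x(1-k\epsilon),\qquad\rho=\theta(x_K),\qquad p_k=\frac\rho{\theta(x_k)} .$$
Since $K\epsilon\le1/10$, we have $x_k\in[0.9x,x]$. By Lemma 1(b), $0.9\le p_0<\dots<p_K=1$.

Let $J_0=(0,p_0]$ and $J_k=(p_{k-1},p_k]$. Distribution $0$ has $a(p)=x_k$ on $J_k$, with its remaining mass at budget zero. Under it, all the prices $p_k$ earn $\rho$.

For $1\le i\le K$, distribution $i$ is the same except that $a(p)=x_{i-1}$ on $J_i$. Since $e^{-1/4}\le\theta'\le1$ on $[0,x]$, distribution $i$ satisfies
$$R(p_i)\ge\rho+0.7x\epsilon,\qquad R(p)\le\rho+x\epsilon\,\mathbb 1\{p\in J_i\}\quad\text{for all }p.\tag{9}$$
Let $E_i$ denote expectation under distribution $i$, and let $U_i$ be the total time at which the posted price lies in $J_i$.

**Lemma 7.** *For every algorithm, some $i\ge1$ has $E_i[U_i]\le0.225\,T$.*

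*Proof.* Choose $i$ with $E_0[U_i]\le T/K$. Distributions $0$ and $i$ differ only in the response to offers in $J_i$. Each such offer contributes Kullback–Leibler divergence at most
$$\frac{(x\epsilon/\Lambda)^2}{(x_{i-1}/\Lambda)(1-x_{i-1}/\Lambda)}\le\frac{2x\epsilon^2}\Lambda .$$
Under distribution $0$, the expected number of these offers is at most $\Lambda T/K$. By the chain rule, the divergence between the two laws of the history is at most $2x\epsilon^2T/K=1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$. Hence $E_i[U_i]\le T/8+T/10$. □

### B. Limiting the Gain from Occupancy

We must also bound what an algorithm can gain by reacting to the occupancy. We use the classical opportunity costs of the Erlang system [16]. For a price $p$ with load $a>0$, put
$$c_j=\frac{pB_C(a)}{B_j(a)}\quad(0\le j<C),\qquad h_p(j)=c_0+\dots+c_{j-1}\quad(0\le j\le C).$$
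Put $c_j=0$ if $a=0$. By Lemma 1(a), $0\le c_j\le p$. Using $Z_j-Z_{j-1}=a^j/j!$, one checks that
$$\mathbb 1\{j<C\}\,a(p-c_j)+jc_{j-1}=p\,\theta(a)\qquad(0\le j\le C).\tag{10}$$

Identity (10) says that, while $p$ is posted, the profit rate minus the drift of $h_p(N_t)$ equals $R(p)$. Dynkin's formula therefore gives $E[Rev(p)]=R(p)T+E[h_p(N_T)]\ge R(p)T$. With (9),
$$E_i[Rev(p_i)]\ge\rho T+0.7x\epsilon T .\tag{11}$$

**Lemma 8.** *Every algorithm that posts only positive prices satisfies*
$$E_i[Rev]\le\rho T+x\epsilon\,E_i[U_i]+Kx^C\cdot x\epsilon T+x^C .$$

*Proof.* Use the costs $c_j$ and the function $h=h_{p_0}$ for price $p_0$ and load $x$. Dynkin's formula and (10) give
$$E_i[Rev]=\rho T+E_i[h(N_T)]+E_i\int_0^T\mathbb 1\{N_t<C\}\big[a(p_t)(p_t-c_{N_t})-x(p_0-c_{N_t})\big]dt .$$
Since $a/\theta(a)$ increases in $a$, we have $p_kx_k\le p_0x$. For $p\in J_k$ and $j<C$, it follows that
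$$a(p)(p-c_j)-x(p_0-c_j)\le(x-x_k)c_j+x\epsilon\,\mathbb 1\{k=i\}\le Kx\epsilon\,c_j+x\epsilon\,\mathbb 1\{k=i\}.$$
For $p>1$, the left side is at most zero.

Only users with positive budgets are admitted, and they arrive at rate $x$. Thus $N_t$ is dominated by a Poisson variable of mean $x$, and $\Pr[N_t\ge j]\le x^j/j!$. Both $E_i[\mathbb 1\{N_t<C\}c_{N_t}]$ and $E_i[h(N_T)]$ are therefore at most
$$\sum_{j<C}c_j\frac{x^j}{j!}=p_0B_C(x)\sum_{j<C}Z_j(x)\le\frac{Cx^C}{C!}\le x^C .$$
Substituting these bounds proves the lemma. □

### C. Regret Bounds

**Theorem 3 (Lower Bound).** *Let $C\ge2$, $\Lambda\ge1$, $0<x\le1/8$ and $xT\ge512$, with exponential runtimes. For every algorithm, there is a budget distribution with $a^*\in[0.9x,x]$ and $W\in[0.7xT,xT]$ under which*
$$Regret\ge\frac1{32}\min\Big\{(xT)^{2/3},\sqrt{\frac{xT}{8x^C}}\Big\}.$$
*In particular, for $T\ge2^{14}$, the worst-case regret is at least $T^{2C/(3C+1)}/128$.*

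*Proof.* We may assume that the algorithm posts only positive prices. A sale at price zero is certain and earns nothing. The algorithm can instead refuse that user, simulate an exponential job, and treat one instance as busy until the simulated job ends. This leaves its profit unchanged.

Put $z=\min\{x^{-C}/8,(xT)^{1/3}\}\ge8$ and $K=\lfloor z\rfloor\ge8z/9$. Choose $i$ by Lemma 7. The claims about $a^*$ and $W$ follow from (9) and Lemma 1(b). By (11) and Lemma 8,
$$Regret\ge(0.7-0.225-0.125)\,x\epsilon T-x^C\ge0.035\sqrt{KxT}-\tfrac1{64}.$$
Since $\sqrt{KxT}\ge64$, this is at least $\sqrt{KxT}/30\ge\sqrt{zxT}/32$.

For the last claim, take $x=T^{-1/(3C+1)}/8$. Then $xT\ge512$ and $z=(xT)^{1/3}$, while $(xT)^{2/3}=T^{2C/(3C+1)}/4$. □

For fixed $C$, these distributions have $B^*=\Theta(x^C)$. Both terms of the bound $\min\{W^{2/3},\sqrt{W/B^*}\}$ in Theorem 1 are therefore tight on this family, up to logarithmic factors.

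**Theorem 4 (Few Price Changes).** *Let $C\ge1$, $\Lambda\ge1$ and $T\ge2^{12}$, with exponential runtimes. Let $Q$ be the number of price changes that an algorithm makes while a job is running. There is a budget distribution under which*
$$Regret+C(1+E[Q])\ge T^{2/3}/100 .$$
*For $C=1$, every algorithm has worst-case regret at least $T^{2/3}/100-1$.*

*Proof.* The process $h_{p_t}(N_t)$ lies in $[0,C]$ and vanishes when the cloud is empty. A price change moves it by at most $C$, and does not move it when the cloud is empty. Applying (10) at the current price gives
$$E[Rev]\le E\int_0^TR(p_t)\,dt+C(1+E[Q]).$$
Take $x=1/8$ and $K=\lfloor(xT)^{1/3}\rfloor$, and choose $i$ by Lemma 7. By (9) and (11),
$$Regret+C(1+E_i[Q])\ge0.475\,x\epsilon T\ge T^{2/3}/100 .$$
For $C=1$, nothing can be sold while a job runs. Any algorithm can therefore postpone its price changes until the job ends, so that $Q=0$. □

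## VII. CONCLUSION

For unit demands, bounded offered load and a bounded second moment of runtimes, we have determined the minimax exponent of occupation-oblivious pricing against the best static price. It is $2C/(3C+1)$ for $C\ge2$ and $2/3$ for $C=1$. The improvement comes from turning ties between prices into profit, and it requires frequent price changes while jobs are running. Our tests wait for the cloud to empty, which is one source of the exponential dependence on the load. Polynomial dependence on the load, and multi-unit demands, remain open.

## REFERENCES

[1] X. Zhang, C. Wu, Z. Huang, and Z. Li, "Occupation-Oblivious Pricing of Cloud Jobs via Online Learning," in *Proc. of IEEE INFOCOM*, 2018.

[2] R. Kleinberg and T. Leighton, "The Value of Knowing a Demand Curve: Bounds on Regret for Online Posted-Price Auctions," in *Proc. of IEEE FOCS*, 2003.

[3] M. Babaioff, S. Dughmi, R. Kleinberg, and A. Slivkins, "Dynamic Pricing with Limited Supply," arXiv:1108.4142.

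[4] A. Badanidiyuru, R. Kleinberg, and A. Slivkins, "Bandits with Knapsacks," arXiv:1305.2545.

[5] H. Jia, C. Shi, and S. Shen, "Online Learning and Pricing for Service Systems with Reusable Resources," *Operations Research*, vol. 72, pp. 1203–1241, 2024.

[6] X. Chen, G. Hong, and Y. Liu, "Queueing-Aware Learning for Multi-Price Dynamic Pricing," arXiv:2612.02534, 2026.

[7] O. Besbes, A. N. Elmachtoub, and Y. Sun, "Static Pricing: Universal Guarantees for Reusable Resources," arXiv:1905.00731.

[8] A. N. Elmachtoub and J. Shi, "The Power of Static Pricing for Reusable Resources," arXiv:2302.11723.

[9] J. Kim and R. S. Randhawa, "The Value of Dynamic Pricing in Large Queueing Systems," *Operations Research*, vol. 66, 2018.

[10] S. R. Balseiro, W. Ma, and W. Zhang, "Dynamic Pricing for Reusable Resources: The Power of Two Prices," arXiv:2308.13822.

[11] J.-Y. Audibert, "Progressive Mixture Rules Are Deviation Suboptimal," in *Proc. of NIPS*, 2007.

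[12] O. Bousquet and N. Zhivotovskiy, "Fast Classification Rates without Standard Margin Assumptions," arXiv:1910.12756.

[13] E. Even-Dar, S. Mannor, and Y. Mansour, "Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems," *Journal of Machine Learning Research*, vol. 7, 2006.

[14] R. Kleinberg, A. Slivkins, and E. Upfal, "Multi-Armed Bandits in Metric Spaces," in *Proc. of ACM STOC*, 2008.

[15] S. L. Brumelle, "A Generalization of Erlang's Loss System to State Dependent Arrival and Service Rates," *Mathematics of Operations Research*, vol. 3, no. 1, 1978.

[16] K. R. Krishnan and T. J. Ott, "State-Dependent Routing for Telephone Traffic: Theory and Results," in *Proc. of IEEE CDC*, 1986.
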